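\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathpazo,titlesec}
\usepackage[round,authoryear]{natbib}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=1.25in]{geometry}
\usepackage[hidelinks]{hyperref}

\titleformat{\section}[block]{\normalfont\scshape\filcenter}{\thesection.}{1em}{}
\titleformat{\subsection}{\normalfont\scshape}{\thesubsection}{1em}{}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{observation}{Observation}[section]

\title{\Large\scshape A short proof of EFX existence for set monotonic agents, all but two of whom are size monotonic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kumar and Roy showed that indivisible goods admit an EFX allocation among $n\geq 2$ agents with set monotonic valuation functions, provided that all but two of these functions are size monotonic. We give a short, self-contained cut-and-choose proof. One agent selects a bundle by a single extremal choice, a second agent accepts or declines it, and the other goods are picked in turn. The proof also covers the refined forms of their theorem, in which monotonicity is required only from the empty bundle up to a specified size, and it slightly weakens their hypotheses.
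\end{abstract}

\section{Introduction}

Suppose that $m$ indivisible goods must all be distributed among $n$ agents. Since envy cannot always be avoided, one asks that it be slight. An allocation is envy-free up to any good (EFX), a notion due to \citet{CKM}, if each agent likes her own bundle at least as much as anything obtained by deleting one good from someone else's bundle.

Two properties of valuation functions concern us. Under \textit{set monotonicity}, a bundle is worth at least as much as each of its subsets. Under \textit{size monotonicity}, it is worth at least as much as every bundle with fewer goods.

\citet{PR} prove that EFX allocations exist for two set monotonic agents. \citet{AAC} obtain existence for three such agents when one of them satisfies a condition called MMS-feasibility. Some extra condition is needed, as \citet{AMM} exhibit three set monotonic agents and eight goods with no EFX allocation. For any number of agents, \citet{CC} prove existence when all valuation functions are leveled, that is, strictly size monotonic. \citet{KR} show that size monotonicity of all but two agents is enough, the two exceptions being only set monotonic. Theirs is the only proof for general $n$ that we know. The case of three agents, one of them leveled, is also derived by \citet[Corollary~5.8]{AMM} from an analysis of the algorithm of \citet{AAC}.

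\subsection{Contribution of the Paper}

We give a simpler proof of the theorem of Kumar and Roy. Call the two exceptional agents Agent~1 and Agent~2. The original proof constructs a sequence of allocations in which the bundle of Agent~1 grows by one good per round. Each round involves two auxiliary families of bundles and up to two new allocations, and the last round needs its own argument.

We construct just one allocation. The agents stand in a queue. The first receives a bundle $S$, and the others pick their favourite bundles from the remaining goods, subject to nearly equal quotas. Agent~1 designs $S$ so that she would be satisfied in \textit{either} of the first two positions. Agent~2 then decides which of these two positions to take. The new ingredient is Lemma~\ref{cut}, which finds $S$ by one maximization involving the valuation function of Agent~1 alone. No sequence of allocations, reduction to strict valuations, or earlier existence theorem is used.

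The other ingredients are known. Cut-and-choose for EFX, with ties in value broken by cardinality, comes from \citet{PR}. Picking in turn with the smaller quotas first is the algorithm of \citet{CC}, and is also used by \citet{KR}. Passing to a minimal envied subset is a device of \citet{CKMS}. From \citet{KR} we keep the shape of the allocation (one small bundle and $n-1$ nearly equal ones), the idea of offering Agent~2 a choice, and the two ways of improving the small bundle: adding a spare good to it, or replacing it by an envied set.

\section{Model}

We follow the notation of \citet{KR}. The agents form the set $N=\{1,\ldots,n\}$ with $n\geq2$, and the goods form a set $E$ with $|E|=m$. Subsets of $E$ are called bundles. Agent $i$ has a valuation function $v_i:2^E\to\mathbb{R}$, and $v_N=(v_i)_{i\in N}$ is the valuation profile. An allocation $X_N=(X_i)_{i\in N}$ consists of pairwise disjoint bundles whose union is $E$.

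A valuation function $v$ is \textit{set monotonic} if $X\subseteq Y$ implies $v(X)\leq v(Y)$, and \textit{size monotonic} if $|X|<|Y|$ implies $v(X)\leq v(Y)$. It is \textit{$\langle k,l\rangle$-set monotonic}, respectively \textit{$\langle k,l\rangle$-size monotonic}, if the corresponding implication holds whenever $k\leq|X|<|Y|\leq l$. For $k=l$ these two conditions are vacuous. A profile is set monotonic if all its members are.

\begin{definition}
An allocation $X_N$ is EFX at $v_N$ if $v_i(X_i)\geq v_i(X_j\setminus\{x\})$ for all $i,j\in N$ and all $x\in X_j$.
\end{definition}

\begin{observation}
If $m\leq n$, giving the goods to distinct agents is EFX at any set monotonic profile, because every deletion leaves the empty bundle.
\end{observation}

From now on, therefore, $m>n$. We define integers $\ell\geq 1$ and $r$ by
\[
m-1=(n-1)\ell+r,\qquad 0\leq r\leq n-2 .
\]

\section{Results}

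The precise statement that we set out to reprove is the following.

\begin{theorem}[{\citealp[Theorem~3.3]{KR}}]\label{original}
A set monotonic profile admits an EFX allocation in each of the following cases:
\begin{enumerate}[(i)]
\item $r\leq1$, and $n-2$ of the valuation functions are $\langle1,\ell\rangle$-size monotonic;
\item $r\geq2$, and $n-2$ of the valuation functions are $\langle1,\ell\rangle$-size monotonic, with $r$ of these being $\langle1,\ell+1\rangle$-size monotonic.
\end{enumerate}
\end{theorem}

In particular, the conclusion holds when all but two agents are size monotonic. Our proof rests on a fact about a single valuation function.

\begin{definition}
An ordered pair $(A,B)$ of disjoint bundles is \textit{admissible} if
\[
1\leq|A|\leq|B|\qquad\text{and}\qquad |A|+(n-1)|B|\leq m .
\]
\end{definition}

The second condition says that, after one agent receives $A$, there are enough goods to give each other agent $|B|$ of them.

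\begin{lemma}\label{cut}
For every set monotonic valuation function $v$, there is an admissible pair $(S,T)$ such that
\begin{enumerate}[(a)]
\item $v(T)\geq v(S\setminus\{x\})$ for every $x\in S$, and
\item $v(S)\geq v(Z)$ for every $Z\subseteq E\setminus S$ with $|S|+(n-1)|Z|<m$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{proofcut}. Property (b) will protect Agent~1 if she receives $S$, and property (a) will protect her if Agent~2 does. This leads to the next theorem.

\begin{theorem}\label{main}
A set monotonic profile admits an EFX allocation if $n-2$ of the valuation functions are $\langle1,\ell\rangle$-size monotonic and at least $r-1$ of these are $\langle1,\ell+1\rangle$-size monotonic.
\end{theorem}

The proof is in Appendix~\ref{proofmain}. Theorem~\ref{main} contains both parts of Theorem~\ref{original}. For $r\leq1$ its last requirement is empty, which gives part (i). For $r\geq2$ it gives part (ii), with $r-1$ in place of $r$.

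\section{Discussions}

\citet[Theorem~4.2]{KR} also state a version of their result in which set monotonicity is required only for small bundles. Our construction gives this version without change.

\begin{theorem}\label{relaxed}
Let $v_N$ be a profile with $v_i(\emptyset)\leq v_i(\{x\})$ for all $i\in N$ and $x\in E$. It admits an EFX allocation if the agents can be numbered so that
\begin{enumerate}[(i)]
\item $v_1$ and $v_2$ are $\langle1,\ell\rangle$-set monotonic,
\item $v_i$ is $\langle1,\ell\rangle$-size monotonic for all $i\geq3$,
\item $v_i$ is $\langle\ell,\ell+1\rangle$-set monotonic for all $i>n-r$, and
\item $v_i$ is $\langle1,\ell+1\rangle$-size monotonic for all $i>n-r+1$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{proofrelaxed}. Conditions (i)--(iv) are those of Kumar and Roy when $r\leq1$, and are weaker than theirs when $r\geq2$.

The condition on the empty bundle is not written in their Theorem~4.2. It is implicit in their paper, which treats $\langle1,m\rangle$-set monotonic functions as set monotonic and uses in its proof that the empty bundle is least preferred. It cannot be omitted. Take $n=2$ and $E=\{a,b,c\}$, and let both agents assign value $2$ to bundles containing $a$, value $1$ to $\emptyset$, and value $0$ to all other bundles. Conditions (i)--(iv) hold. In an EFX allocation the owner of $a$ can have no further good. The other agent then holds $\{b,c\}$, which she values less than $\{a\}\setminus\{a\}$, so no allocation is EFX.

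\appendix
\section{Appendix}

\subsection{Proof of Lemma \ref{cut}}\label{proofcut}

\begin{proof}
Write $X\succ Y$ if $v(X)>v(Y)$, or if $v(X)=v(Y)$ and $|X|>|Y|$. Any two distinct singletons form an admissible pair satisfying (a). Among all admissible pairs satisfying (a), choose $(S,T)$ with $S$ maximal under $\succ$.

Suppose that some $Z$ violates (b). Then $v(Z)>v(S)\geq v(\emptyset)$, so $Z\neq\emptyset$. Also $|S|+|Z|<m$, so there is a good $g\notin S\cup Z$. Put
\[
(A,B)=
\begin{cases}
(Z,\,S) & \text{if } |Z|\leq|S|,\\
(S\cup\{g\},\,Z) & \text{if } |Z|>|S|.
\end{cases}
\]
This pair is admissible: in the first case $|Z|+(n-1)|S|\leq|S|+(n-1)|T|\leq m$, and in the second $|S|+1+(n-1)|Z|\leq m$. In both cases, $A\succ S$ and $v(B)\geq v(S)$.

Let $A'$ be an inclusion-minimal subset of $A$ with $A'\succ S$. Since $S\succ\emptyset$, the set $A'$ is nonempty, so $(A',B)$ is admissible. By minimality,
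\[
v(A'\setminus\{x\})\leq v(S)\leq v(B)\qquad\text{for every }x\in A'.
\]
Thus $(A',B)$ satisfies (a), and $A'\succ S$ contradicts the choice of $S$.
\end{proof}

\subsection{Proof of Theorem \ref{main}}\label{proofmain}

\begin{proof}
Number the agents so that $v_i$ is $\langle1,\ell\rangle$-size monotonic for $i\geq3$ and $\langle1,\ell+1\rangle$-size monotonic for $i>n-r+1$. Take $(S,T)$ from Lemma~\ref{cut} for $v_1$, and write
\[
m-|S|=(n-1)q+s,\qquad 0\leq s\leq n-2 .
\]
Admissibility gives $1\leq|S|\leq|T|\leq q\leq\ell$. If $q=\ell$, then $s\leq r$.

\medskip\noindent\textbf{The allocation.}
Line up the agents in the order $2,1,3,\ldots,n$ if Agent~2 values $S$ at least as much as every set of $q$ goods in $E\setminus S$. Otherwise use the order $1,2,3,\ldots,n$. The first agent receives $S$. Each later agent, in turn, picks a bundle that she values most among the available bundles of a prescribed size. This size is $q+1$ for the last $s$ agents and $q$ for the others; in particular, it is $q$ for the second agent.

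This distributes all the goods. In the resulting allocation $X_N$, bundle sizes are nondecreasing along the queue and at most $\ell+1$, and only the last $r$ agents can hold $\ell+1$ goods. Moreover,
\begin{itemize}
\item[$(*)$] every agent except the first values her bundle at least as much as any set of at most $q$ goods available at her turn,
\end{itemize}
because such a set extends to a bundle that she could have picked.

\medskip\noindent\textbf{The allocation is EFX.}
Let $i,j\in N$ and $Z=X_j\setminus\{x\}$ with $x\in X_j$, so that $|Z|\leq q$. We show that $v_i(X_i)\geq v_i(Z)$. If $i=j$, this is set monotonicity. If $j$ comes after $i$ and $i$ is not first, it is $(*)$. Three cases remain.

\smallskip
\textbf{Case A:} \textit{$i$ is first and $j\neq i$.} Then $X_i=S$ and $Z\subseteq E\setminus S$. If $i=2$, then $Z$ extends to a set of $q$ goods in $E\setminus S$, which she values no more than $S$. If $i=1$, note that either $|Z|<q$, or $|Z|=q$ and $s\geq1$. Either way $|S|+(n-1)|Z|<m$, and (b) applies.

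\smallskip
\textbf{Case B:} \textit{$i$ is second and $j$ is first.} Then $Z=S\setminus\{x\}$. If $i=2$, the choice of order gives $v_2(X_2)>v_2(S)\geq v_2(Z)$. If $i=1$, then $(*)$ and (a) give $v_1(X_1)\geq v_1(T)\geq v_1(Z)$.

\smallskip
\textbf{Case C:} \textit{$i\geq3$ and $j$ comes before $i$.} Then $v_i$ is $\langle1,|X_j|\rangle$-size monotonic, since $|X_j|=\ell+1$ forces $j>n-r$ and hence $i>n-r+1$. Choose $Y\subseteq X_i$ with $|Y|=|X_j|=|Z|+1$. We obtain $v_i(X_i)\geq v_i(Y)\geq v_i(Z)$, where the last step uses size monotonicity if $Z\neq\emptyset$ and set monotonicity if $Z=\emptyset$.
\end{proof}

\subsection{Proof of Theorem \ref{relaxed}}\label{proofrelaxed}

\begin{proof}
Adding one good at a time shows that every $v_i$ is $\langle0,\ell\rangle$-set monotonic, and that $v_i$ is $\langle0,\ell+1\rangle$-set monotonic for $i>n-r$. The two proofs above need no more set monotonicity than this. Every bundle evaluated in Appendix~\ref{proofcut} is contained in a member of an admissible pair, and so has at most $\ell$ goods. In Appendix~\ref{proofmain}, $v_i$ is evaluated only on bundles with at most $\max\{q,|X_i|\}$ goods. This number is at most $\ell$ for $i\leq n-r$, and at most $\ell+1$ otherwise. The size monotonicity used in Case~C is supplied by (ii) and (iv). Hence both proofs apply as written.
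\end{proof}

\end{document}
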